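# On weighted Lagrangian duality for hyperbolic programming and the size of hyperbolic lifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A duality gap can be reduced by multiplying the penalty term of an augmented Lagrangian by a weight that grows with the distance to a fixed point. We ask how many dual values arise in this way for a linear problem, with finite optimal value, over a hyperbolicity cone. If the cone has degree $d$ and the equality constraints leave $\nu\ge1$ degrees of freedom, then all weights together produce at most $\min\{\nu,\,1+d(d+1)/2\}$ finite dual values. The first bound is attained for every $\nu\ge3$. The second, which is independent of the dimension, is asymptotically sharp. For general semialgebraic cones the number of values is unbounded already in dimension four.

As an application, we give explicit convex bodies $B_N\subset\mathbb R^3$, $N\ge2$, whose boundaries have algebraic degree $O(N^2)$. The least dimension of a hyperbolic or semidefinite lift of $B_N$, of any degree, is exactly $N+2$. Every such lift, of any dimension, has degree at least $\sqrt{2N}-1$.

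**Contents**

1. Introduction
2. Basic facts and curves in hyperbolicity cones
   - 2.1 Hyperbolicity cones
   - 2.2 Regular curves
   - 2.3 Limits of valid inequalities
3. Equality constrained conic problems
   - 3.1 The dual value of a weight
   - 3.2 The number of dual values
   - 3.3 When the cone is not hyperbolic
4. Conclusions

## 1 Introduction

This paper concerns the conic problem (P):

$$\text{minimize } f_0(x):=\langle f,x\rangle+\delta_K(x)\quad\text{subject to } h(x):=Ax-b=0,$$

where $K\subset\mathbb R^n$ is a closed convex cone and $\delta_K$ is its indicator function. The optimal value $M_P$ is assumed finite. No constraint qualification is imposed, so the classical dual may leave a gap.

For objectives that are not bounded below, Burachik [5] introduced augmented Lagrangians whose penalty term is multiplied by $\|x-\hat x\|$, where $h(\hat x)=0$. Corollary 30 of that paper gives convergence of the dual values to $M_P$ under a growth condition on $f_0$, a global error bound for $h$, and a level-boundedness condition $H_2$. The first two conditions are automatic for (P). Without the third a gap can remain (Example 16), and it is natural to try factors that grow faster.

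Call $\omega:[0,\infty)\to[0,\infty)$ a *weight* if it is nondecreasing and is positive on $(0,\infty)$. For $c\ge0$ put

$$L_\omega(x,(u,c)):=f_0(x)+\langle u,h(x)\rangle+c\,\omega(\|x-\hat x\|)\,\|h(x)\|, \tag{1}$$

and let $M(\omega):=\sup_{u,c}\inf_xL_\omega(x,(u,c))$ be the optimal dual value. How often can a change of weight improve this value? For semialgebraic cones the answer is finite, but it can be arbitrarily large even for $n=4$.

We show that hyperbolicity cones, which include the cones of linear, second-order and semidefinite programming, are much more rigid. First, the number of finite dual values is at most $\dim\ker A$ when this dimension is positive. It is also at most $1+d(d+1)/2$ for a cone of degree $d$ in any dimension (Theorem 15). Examples show that the first bound is exact and the second is asymptotically exact.

Second, this rigidity limits what hyperbolic programs can model. Consider

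$$B_N:=\{\xi\in[0,1]^2\times\mathbb R_+:\ \xi_3\le j\xi_2+\xi_1^{j/N},\ j=1,\dots,N\}.$$

Every representation of $B_N$ as a projected slice of a hyperbolicity cone needs $N-1$ auxiliary variables, and this number suffices. The cone must also have degree at least $\sqrt{2N}-1$ (Corollary 21).

The closest published work on values inside a duality gap is by Tsuchiya et al. [21, 22]. They perturb a primal-dual pair of semidefinite programs at proportional rates, and show that the limiting values fill the gap when both singularity degrees are one. Jiao et al. [12] obtain exact penalties for semialgebraic problems on unbounded sets from Łojasiewicz inequalities. Our examples build on the gap example of Ramana [16] and the chain of square roots of Sturm [20].

The hyperbolic case cannot simply be reduced to matrices. A recent preprint [15] exhibits hyperbolicity cones with no semidefinite lift. Even when a lift exists, its order is not bounded by a function of $d$, as second-order cones show.

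Lower bounds for lifts are surveyed by Fawzi et al. [7]. Arguments based on chains of faces or neighbourliness apply to hyperbolicity cones [18], but in dimension three they give only constants. The algebraic degree bound of Fawzi and Safey El Din [8] gives at most order $\sqrt{\log N}$ for the matrix size of a semidefinite lift of $B_N$. Parameter counting gives polynomial bounds on matrix size for generic polygons [10], but these need no auxiliary variables at all. Our bounds are polynomial in $N$, concern explicit bodies, and hold for all hyperbolicity cones.

The proofs use Puiseux series. Real closed extension fields were used to obstruct semidefinite lifts by Scheiderer [19] and Bodirsky et al. [3]. Orders of coefficients of stable polynomials over such fields were studied by Brändén [4].

Section 2 shows that suitable curves in a hyperbolicity cone behave like diagonal matrices with monomial entries, and derives a counting theorem. Section 3 applies that theorem to dual values and to lifts. Section 4 records what remains open.

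## 2 Basic facts and curves in hyperbolicity cones

Norms $\|\cdot\|$ are Euclidean and $K^*$ is the dual cone. We write $u\preceq v$ if $v-u\in K$. Asymptotic notation in $s$ or $t$ refers to the limit at $0^+$. For positive functions, $\asymp$ means comparability up to constant factors. For functions with values in $\operatorname{int}K$ it means the same in the order $\preceq$. We use semialgebraic selection and Puiseux expansions without further comment [2].

### 2.1 Hyperbolicity cones

**Definition 1.** A real homogeneous polynomial $p$ of degree $d$ with $p(e)=1$ is *hyperbolic* with respect to $e$ if $\lambda\mapsto p(v-\lambda e)$ has only real roots for every $v\in\mathbb R^n$. Its *hyperbolicity cone* $K$ is the set of $v$ for which all these roots are nonnegative. We say that $K$ has degree $d$.

The following facts are classical [9, 11]. The cone $K$ is closed and convex, and $e\in\operatorname{int}K$. For every $a\in\operatorname{int}K$ we have $p(a)>0$ and

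$$p(\lambda a+v)=p(a)\prod_{k=1}^d(\lambda+\lambda_k(v;a)), \tag{2}$$

with real *eigenvalues* $\lambda_1(v;a)\ge\dots\ge\lambda_d(v;a)$. A vector $v$ lies in $K$ exactly when $\lambda_d(v;a)\ge0$, and in $\operatorname{int}K$ exactly when $\lambda_d(v;a)>0$. Each $\lambda_k(\cdot;a)$ is nondecreasing for $\preceq$. We write $\lambda_k(v):=\lambda_k(v;e)$, so that $p(v)=\prod_k\lambda_k(v)$.

For interior $v$ we have $\lambda_k(v;a)=1/\lambda_{d+1-k}(a;v)$. Hence replacing $v$ and $a$ by comparable interior points changes each eigenvalue by a bounded factor.

The seminorm

$$|v|_a:=\max_k|\lambda_k(v;a)|=\min\{\mu\ge0:-\mu a\preceq v\preceq\mu a\}$$

is nonincreasing in $a$. With $D_v$ denoting the directional derivative, (2) gives

$$|v|_a^2\le\sum_k\lambda_k(v;a)^2=\frac{(D_vp(a))^2-p(a)D_v^2p(a)}{p(a)^2}\le d\,|v|_a^2. \tag{3}$$

The next lemma collects two known properties. In it, $\mathbb R^n$ counts as a hyperbolicity cone of degree zero.

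**Lemma 2.** *Let $K$ be a hyperbolicity cone.*

*(i) If $u\in K$, then $\operatorname{cl}(K+\mathbb Ru)$ is a hyperbolicity cone.*

*(ii) Let $H$ be a subspace spanned by $H\cap K$. Every linear functional on $H$ that is nonnegative on $H\cap K$ is the restriction of an element of $K^*$.*

**Proof:** (i) This is the localization of Atiyah, Bott and Gårding [1]. Let $u$ have exactly $k$ positive eigenvalues. If $k=d$, the cone in question is $\mathbb R^n$, so assume $k<d$. The eigenvalues of $Tu+v$ are nondecreasing in $T$ and lie within $|v|_e$ of those of $Tu$. Thus the last $d-k$ of them have finite limits as $T\to\infty$, and $\lim T^{-k}p(Tu+v)$ is a positive constant times the product of these limits. This is a hyperbolic polynomial in $v$ whose eigenvalues are those limits. Its cone therefore has interior $\operatorname{int}K+\mathbb Ru$.

(ii) Hyperbolicity cones are amenable [14], and amenable cones satisfy $F^*=K^*+F^\perp$ for every face $F$ [13]. Let $F$ be the smallest face containing $H\cap K$. Then $H\subset\operatorname{span}F$, and $H$ meets the relative interior of $F$. By [17, Corollary 16.4.2],
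$$(H\cap K)^*=F^*+H^\perp=K^*+H^\perp.\qquad ♠$$

### 2.2 Regular curves

For the rest of Section 2, $K$ is a hyperbolicity cone of degree $d\ge1$.

**Definition 3.** A *curve* is a semialgebraic map $S$ defined for small $s>0$. It has a convergent Puiseux expansion $S(s)=\sum_\beta S^{[\beta]}s^\beta$. Its *principal coefficients* are the $S^{[\beta]}$ with $\beta\le0$.

A curve $a$ in $\operatorname{int}K$ is *regular* if $a(\kappa s)\asymp a(s)$ for every $\kappa>0$. Its *exponents* $\beta_1\le\dots\le\beta_d$ are defined by $\lambda_k(a(s))\asymp s^{\beta_k}$. We associate with it the subspace

$$H(a):=\{v\in\mathbb R^n:|v|_{a(s)}=O(1)\}.$$

Sums of regular curves are regular, and $a\preceq a'$ implies $H(a)\subset H(a')$.

**Remark 4.** A polynomial in finitely many curves $S_i(s_i)$ and scalar variables $m_i$ is, for small $s_i$, an absolutely convergent series $F=\sum F_{\alpha,j}s^\alpha m^j$. If $F\ne0$, define for $\sigma_i>0$ and $\mu_i\in\mathbb R$

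$$\operatorname{ord}_F(\sigma,\mu):=\min\{\langle\alpha,\sigma\rangle+\langle j,\mu\rangle:F_{\alpha,j}\ne0\}.$$

By Dickson's lemma, finitely many of these linear forms suffice. The substitution $s_i=\kappa_it^{\sigma_i}$, $m_i=\kappa_i't^{\mu_i}$ gives $F=O(t^{\operatorname{ord}_F(\sigma,\mu)})$. This order is exact for almost all positive constants $\kappa_i,\kappa_i'$. Also, the substitution $(s_1,s_2)=(t,t^\rho)$ with $\rho$ irrational sends distinct monomials in $s_1,s_2$ to distinct powers of $t$.

**Lemma 5.** *Let $S$ be a curve in $K$.*

*(i) If $a$ is regular and $S\preceq a$, then the principal coefficients of $S$ lie in $H(a)$.*

*(ii) For every integer $q>0$ there is $r$ such that $s^qe+\sum_{i=0}^rS(2^{-i}s)$ is regular.*

**Proof:** Let $a$ be a curve with $a(s)\succeq s^qe$, where $q>0$, and let $S$ have $r$ terms of exponent below $q$. Suppose that $|S(2^{-i}s)|_{a(s)}=O(1)$ for $0\le i\le r$. Remainders of size $O(s^q)$ are bounded in this seminorm. Inverting the Vandermonde matrix with nodes $2^{-\beta}$ therefore gives
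$$|S^{[\beta]}s^\beta|_{a(s)}=O(1)\quad\text{for all }\beta<q.$$
In the situation of (i), the supposition holds for large $q$, and the conclusion follows. It also holds for the curve $a$ in (ii). There we obtain $|S(\kappa s)|_{a(s)}=O(1)$ for every $\kappa>0$, which implies regularity. ♠

The following formula is the main tool. It says that, up to bounded factors, $p$ treats a regular curve as the determinant treats $\operatorname{diag}(s^{\beta_1},\dots,s^{\beta_d})$.

**Proposition 6.** *Let $a$ be regular with exponents $\beta_k$. For $\sigma_1,\dots,\sigma_r>0$ and $\mu_1,\dots,\mu_r\in\mathbb R$,*

$$p\Big(\sum_{i=1}^rt^{\mu_i}a(t^{\sigma_i})\Big)\asymp t^{\sum_k\min_i(\mu_i+\beta_k\sigma_i)}. \tag{4}$$

**Proof:** The $k$th eigenvalue of the sum is at least the $k$th eigenvalue of each summand. This gives the lower estimate.

For the upper estimate, assume $\sigma_1\ge\dots\ge\sigma_r$ and put $\sigma_{r+1}:=0$. Write
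$$p\Big(\sum_im_ia(s_i)\Big)=\sum F_{\alpha,j}s^\alpha m^j,$$
and let $\Gamma(k):=\beta_1+\dots+\beta_k$, with $\Gamma(0)=0$. We claim that $F_{\alpha,j}\ne0$ implies

$$\alpha_1+\dots+\alpha_l\ge\Gamma(j_1+\dots+j_l),\qquad 1\le l\le r. \tag{5}$$

Fix $l$, positive numbers $m_i,\kappa_i$, and small $s_{l+1},\dots,s_r$. Put
$$u(t):=\sum_{i\le l}m_ia(\kappa_it),\qquad u':=\sum_{i>l}m_ia(s_i).$$
By regularity, $u(t)\asymp a(t)$. If $l<r$, the coefficient of $T^k$ in $p(Tu(t)+u')$ is $p(u')$ times the $k$th elementary symmetric function of the $\lambda_i(u(t);u')$. It is therefore $O(t^{\Gamma(k)})$. If $l=r$, only $k=d$ occurs and the same bound holds.

Hence, in this coefficient, every power $t^\gamma$ with $\gamma<\Gamma(k)$ has a factor that vanishes identically in the parameters we fixed. Distinct terms $F_{\alpha,j}$ contribute distinct monomials in those parameters. This proves (5).

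Let $i(k)$ be the least $l$ with $j_1+\dots+j_l\ge k$. Multiply (5) by $\sigma_l-\sigma_{l+1}$, sum over $l$, and add $\langle j,\mu\rangle$. This gives

$$\langle\alpha,\sigma\rangle+\langle j,\mu\rangle\ge\sum_k\big(\mu_{i(k)}+\beta_k\sigma_{i(k)}\big)\ge\sum_k\min_i(\mu_i+\beta_k\sigma_i).$$

Remark 4 completes the proof. ♠

**Corollary 7.** *Let $a$ be regular and $v\in H(a)$. The limit of $\lambda_d(v;a(t)+a(t^\rho))$ as $t\downarrow0$ exists and is the same for all irrational $\rho\in(0,1)$.*

**Proof:** Let $\Gamma_-$ and $\Gamma_+$ be the sums of the negative and of the positive exponents of $a$. Put $w(t):=a(t)+a(t^\rho)$. By (4), $p(w(t))\asymp t^{\Gamma_-+\rho\Gamma_+}$. Since $|v|_{w(t)}=O(1)$, equation (2) gives $p(\lambda w(t)+v)=O(t^{\Gamma_-+\rho\Gamma_+})$ for each real $\lambda$.

No monomials merge when $\rho$ is irrational. Thus $p(\lambda w(t)+v)/p(w(t))$ tends to the ratio of the coefficients of $s_1^{\Gamma_-}s_2^{\Gamma_+}$ in
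$$p(\lambda a(s_1)+\lambda a(s_2)+v)\quad\text{and}\quad p(a(s_1)+a(s_2)).$$
This ratio does not depend on $\rho$. The claim follows because the roots of a monic polynomial depend continuously on its coefficients. ♠

For a positive diagonal matrix, the natural size of the entry $(k,l)$ is the geometric mean of two diagonal entries. The next result shows that no other sizes occur in any hyperbolicity cone, however large its dimension.

**Proposition 8.** *Let $a$ be regular and $|v|_e\ne0$. There are indices $k\le l$ such that $|v|_{a(s)}^2\asymp s^{-(\beta_k+\beta_l)}$.*

**Proof:** Let $\gamma_1<\dots<\gamma_r$ be the distinct exponents of $a$. For $(\sigma,\mu)\in(0,\infty)^r\times\mathbb R^r$ put

$$w_{\sigma,\mu}(t):=\sum_it^{\mu_i}a(t^{\sigma_i}),\qquad\phi_l(\sigma,\mu):=\min_i(\mu_i+\gamma_l\sigma_i).$$

Evaluate the numerator and denominator in (3) at $\sum_im_ia(s_i)$ and apply Remark 4. By regularity, the constants $\kappa_i,\kappa_i'$ do not affect the order of the quotient. We obtain
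$$|v|^2_{w_{\sigma,\mu}(t)}\asymp t^{\psi(\sigma,\mu)},$$
where $\psi$ is continuous and piecewise linear. Each of its finitely many pieces has the form $\langle\alpha,\sigma\rangle+\langle j,\mu\rangle$ with $j\in\mathbb Z^r$. Moreover $\sum_ij_i=-2$, because the quotient in (3) is homogeneous of degree $-2$.

Suppose $\phi(\sigma,\mu)\le\phi(\sigma',\mu')$ componentwise, and write $w,w'$ for the corresponding sums. Formula (4) with $2r$ summands gives $p(w+w')\asymp p(w)$. By (2), $w'\preceq Cw$ for some constant $C$. Hence $\psi(\sigma,\mu)\ge\psi(\sigma',\mu')$. In other words, $\psi$ depends only on $\phi$ and is nonincreasing in each $\phi_l$.

Let $\Omega$ be the open convex cone on which, for each $l$, the minimum defining $\phi_l$ is attained only at $i=l$. It is nonempty: take the tangent lines at the points $\gamma_l$ to an increasing, strictly concave function. Also $(\mathbf 1,0)+\Omega\subset\Omega$, so $(\mathbf 1,0)$ lies in its closure.

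Choose an open subset of $\Omega$, with $(\mathbf 1,0)$ in its closure, on which $\psi$ is a single form $\langle\alpha,\sigma\rangle+\langle j,\mu\rangle$. On this subset $\phi_l=\mu_l+\gamma_l\sigma_l$. The preceding paragraph forces $\alpha_l=j_l\gamma_l$ and $j_l\le0$. These integers sum to $-2$, so $\psi(\mathbf 1,0)=\sum_lj_l\gamma_l$ is minus a sum of two exponents. Finally, $w_{\mathbf 1,0}=ra$. ♠

**Corollary 9.** *If $a_1\preceq\dots\preceq a_N$ are regular and $H(a_1)\subsetneq\dots\subsetneq H(a_N)$, then $N-1\le d(d+1)/2$.*

**Proof:** For a regular curve $a$, let $\Pi(a)$ be the set of pairs $k\le l$ with $\beta_k+\beta_l\le0$. If $a\preceq a'$, then $\Pi(a)\subset\Pi(a')$. It suffices to prove that this inclusion is strict whenever there is some $v\in H(a')\setminus H(a)$.

For rational $\gamma\ge0$ consider the regular curve $w_\gamma:=a+s^\gamma a'$. Let $\beta_k(\gamma)$ be its exponents, and define $\eta(\gamma)$ by $|v|_{w_\gamma(s)}^2\asymp s^{-\eta(\gamma)}$. Since $s^\delta w_\gamma\preceq w_{\gamma+\delta}\preceq w_\gamma$ for $\delta\ge0$, these functions of $\gamma$ are nondecreasing and Lipschitz. Extend them continuously to $[0,\infty)$.

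We have $w_0\asymp a'$, and $w_\gamma\asymp a$ for large $\gamma$. Thus $\eta(0)\le0$, while $\eta$ is eventually positive. Let $\gamma^*$ be its largest zero. By Proposition 8, a single pair $(k,l)$ satisfies
$$\beta_k(\gamma)+\beta_l(\gamma)=\eta(\gamma)>0$$
along a sequence of rationals decreasing to $\gamma^*$. This sum vanishes at $\gamma^*$. By monotonicity, $(k,l)\in\Pi(a')\setminus\Pi(a)$. ♠

### 2.3 Limits of valid inequalities

The constant term of an unbounded curve in $K^*$ need not belong to $K^*$. Under the following boundedness assumption, it can be corrected without changing it on $H(a)$.

**Proposition 10.** *Let $a$ be regular, $Y$ a curve in $K^*$, and $I\subset(0,\infty)$ a nonempty open interval. Assume that $\langle Y(t),a(t^\rho)\rangle=O(1)$ for every $\rho\in I$. Then some $P\in K^*$ agrees with $Y^{[0]}$ on $H(a)$.*

**Proof:** Define
$$G:=\{Z\in K^*:\langle Z,a^{[\beta]}\rangle=0\text{ for all }\beta<0\},\qquad K':=G^*\supset K.$$

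*Step 1: $K'$ is a hyperbolicity cone.* List the coefficients of $a$ with negative exponent as $u_1,\dots,u_q$, in increasing order of exponent. Put $G_0:=K^*$ and $G_i:=G_{i-1}\cap u_i^\perp$. For $Z\in G_{i-1}$, the first possible term of the nonnegative function $\langle Z,a(s)\rangle$ has coefficient $\langle Z,u_i\rangle$. Hence $u_i\in G_{i-1}^*$. Since $G_i^*=\operatorname{cl}(G_{i-1}^*+\mathbb Ru_i)$, Lemma 2(i) applies at each step.

*Step 2: if $v\in\operatorname{int}K'$ and $\varepsilon>0$, then $v+\varepsilon a(s)\in K$ for small $s$.* Otherwise there is a curve $Z$ of unit vectors in $K^*$ with $\langle Z(s),v+\varepsilon a(s)\rangle<0$. Then $\langle Z(s),a(s)\rangle=O(1)$. By regularity, $\langle Z(s),a(\kappa s)\rangle=O(1)$ for every $\kappa>0$. Remark 4 gives $\langle Z^{[\alpha]},a^{[\beta]}\rangle=0$ whenever $\alpha+\beta<0$. So the unit vector $Z^{[0]}=\lim Z(s)$ lies in $G$. It also satisfies $\langle Z^{[0]},v\rangle\le0$, contradicting $v\in\operatorname{int}K'$.

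*Step 3: $Y^{[0]}$ is nonnegative on $H(a)\cap K'$.* Take $v$ in this set and $\varepsilon>0$. For small $s'$ we have $v+\varepsilon a(s')\in\operatorname{int}K'$. By Step 2,
$$v+\varepsilon a(s')+\varepsilon a(s)\in K$$
whenever $s$ is below a positive semialgebraic function of $s'$. Such a function exceeds a power of $s'$ near zero. We may therefore take $(s,s')=(t,t^\rho)$ for a sufficiently small irrational $\rho>0$. Thus the common limit in Corollary 7 is at least $-\varepsilon$. As $\varepsilon$ is arbitrary, that limit is nonnegative.

Now choose $\rho_1>\rho_2$ in $I$ with irrational ratio. Corollary 7 gives, for every $\varepsilon>0$ and all small $t$,
$$v+\varepsilon\big(a(t^{\rho_1})+a(t^{\rho_2})\big)\in K.$$
Pairing with $Y(t)$ shows that $\liminf\langle Y(t),v\rangle\ge0$. Moreover,
$$|\langle Y(t),v\rangle|\le|v|_{a(t^{\rho_1})}\,\langle Y(t),a(t^{\rho_1})\rangle=O(1).$$
This bounded Puiseux series converges to its constant term $\langle Y^{[0]},v\rangle$, which is therefore nonnegative.

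*Step 4: extension.* Lemma 5(i) gives $a^{[0]}\in H(a)$. For $Z\in G$ we have $\langle Z,a(s)\rangle\to\langle Z,a^{[0]}\rangle$, so $a^{[0]}\in K'$. For $v\in H(a)$ there is $C$ with $v+Ca(s)\in K$ for small $s$. The same limit gives $v+Ca^{[0]}\in K'$. Thus $H(a)$ is spanned by $H(a)\cap K'$. Lemma 2(ii), applied to $K'$, yields the required $P\in G\subset K^*$. ♠

We now combine these results in the form used in Section 3.

**Theorem 11.** *Let $S_1,\dots,S_N$ be curves in $K$, let $Y_1,\dots,Y_{N-1}$ be curves in $K^*$, and let $I\subset(0,\infty)$ be a nonempty open interval. Assume that, for $1\le j<N$,*

*(a) $\langle Y_j(t),S_i(\kappa t^\rho)\rangle=O(1)$ for all $i\le j$, $\kappa>0$ and $\rho\in I$;*

*(b) $\langle Y_j^{[0]},S_{j+1}(s)\rangle$ has a negative limit as $s\downarrow0$.*

*Then the following hold.*

*(i) $N-1\le d(d+1)/2$.*

*(ii) Let $W$ be a subspace containing the principal coefficients of all the $S_i$. Let $W_1\subset W$ be spanned by principal coefficients of curves $S$ with $0\preceq S\preceq S_1$. Then $N-1\le\dim W-\dim W_1$.*

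**Proof:** Shrink $I$ so that $\inf I>0$. Choose an integer $q>0$ with $t^{\rho q}Y_j(t)=O(1)$ for all $j$ and all $\rho\in I$. Let $\tilde S_i\succeq S_i$ be the regular curve given by Lemma 5(ii), and put $a_j:=\tilde S_1+\dots+\tilde S_j$. By (a) and Proposition 10, some $P_j\in K^*$ agrees with $Y_j^{[0]}$ on $H(a_j)$.

If all principal coefficients of $S_{j+1}$ belonged to $H(a_j)$, we would have
$$\langle Y_j^{[0]},S_{j+1}(s)\rangle=\langle P_j,S_{j+1}(s)\rangle+o(1)\ge o(1),$$
contrary to (b). So one of them lies outside $H(a_j)$. It lies in $H(a_{j+1})$ by Lemma 5(i). Corollary 9 now gives (i).

The spaces $H(a_j)\cap W$ also increase strictly, and the first contains $W_1$ by Lemma 5(i). This gives (ii). ♠

## 3 Equality constrained conic problems

We return to (P), with $M_P$ finite, and to the Lagrangians (1).

### 3.1 The dual value of a weight

In this subsection $K$ is any closed convex semialgebraic cone. For $z<M_P$ and $t>0$ define

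$$g_z(t):=\min\{\|u\|:\ \langle b,u\rangle\ge z,\ \operatorname{dist}(f-A^Tu,K^*)\le t\}. \tag{6}$$

The constraint set is nonempty by Duffin's asymptotic duality [6]. Indeed, $(f,-M_P)$ is nonnegative on the cone $\{(x,\mu)\in K\times\mathbb R_+:Ax=\mu b\}$. It is therefore a limit of vectors $(Y+A^Tu,\ \zeta-\langle b,u\rangle)$ with $Y\in K^*$ and $\zeta\ge0$.

Define the rational number $\tau(z)\ge0$ by $1+g_z(t)\asymp t^{-\tau(z)}$.

**Lemma 12.** *(i) There are numbers $-\infty=V_0<V_1<\dots<V_N=M_P$ and $0\le\tau_1<\dots<\tau_N$ such that $\tau(z)=\tau_j$ on $(V_{j-1},V_j)$.*

*(ii) If $\tau(z)>0$, there is a curve $S_z$ in $K$ with*

$$\langle f,S_z(s)\rangle=z,\qquad\|S_z(s)\|=O(1/s),\qquad\|h(S_z(s))\|=O(s^{\tau(z)}). \tag{7}$$

**Proof:** (i) The function $\tau$ is nondecreasing. The functions $1+g_z$ form a semialgebraic family, so each satisfies a nonzero polynomial equation in two variables, of degree bounded independently of $z$. The Newton polygons of these equations allow only finitely many leading exponents.

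(ii) Take $s$ small and put $y:=g_z(s)/2>0$. The minimax theorem [17, Corollary 37.3.2] gives

$$\inf_{x\in K}\{\langle f,x\rangle+s\|x\|+y\|h(x)\|\}=\max\{\langle b,u\rangle:\|u\|\le y,\ \operatorname{dist}(f-A^Tu,K^*)\le s\}<z,$$

where an empty maximum is $-\infty$. Choose $x\in K$ at which the expression on the left is below $z$.

Fix $\bar x\in K$ with $h(\bar x)=0$, and put $D:=\langle f,\bar x\rangle-z$ and $\vartheta:=D/\langle f,\bar x-x\rangle$. Then $0<\vartheta<1$ and $\vartheta(s\|x\|+y\|h(x)\|)\le D$. The point $(1-\vartheta)\bar x+\vartheta x$ has objective value $z$, norm at most $\|\bar x\|+D/s$, and residual at most $D/y$. Select such points semialgebraically. ♠

**Proposition 13.** *For every weight $\omega$ we have $M(\omega)=V_j$, where $j$ is the largest index such that*
$$\liminf_{r\to\infty}\omega(r)/r^{\tau_j}>0,$$
*and $j=0$ if there is no such index. For the weight $r^\theta$ with $\theta\ge0$, this value is*

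$$M_\theta=\inf\Big\{\liminf_k\langle f,x_k\rangle:\ x_k\in K,\ (1+\|x_k\|)^\theta\|h(x_k)\|\to0\Big\}. \tag{8}$$

**Proof:** Feasible points show that $M(\omega)\le M_P$. Fix $z<M_P$ and write $\tau:=\tau(z)$.

Suppose first that $\liminf\omega(r)/r^\tau>0$. By (6), every $x\in K$ satisfies
$$\langle f,x\rangle\ge z-t\|x\|-g_z(t)\|h(x)\|.$$
For $0<\varepsilon<1$, take $t=\varepsilon/(1+\|x\|)$ to obtain
$$\langle f,x\rangle\ge z-\varepsilon-C_\varepsilon(1+\|x\|)^\tau\|h(x)\|.$$
On a small ball about $\hat x$, the last product is at most $\varepsilon$. Outside that ball it is at most $c\,\omega(\|x-\hat x\|)\|h(x)\|$ for large $c$. Taking $u=0$ gives $M(\omega)\ge z-2\varepsilon$, and hence $M(\omega)\ge z$.

Suppose instead that $\omega(r_k)/r_k^\tau\to0$ for some $r_k\to\infty$. Then $\tau>0$. Put $x_k:=S_z(C/r_k)$, with $C$ so large that eventually $\|x_k-\hat x\|\le r_k$. By (7), $L_\omega(x_k,(u,c))\to z$ for every $(u,c)$. Hence $M(\omega)\le z$. The first assertion follows from Lemma 12(i).

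Every sequence in (8) bounds $M_\theta$ from above. If $M_\theta<z<M_P$, then $\tau(z)>\theta$, and $S_z$ supplies such a sequence with value $z$. If $M_\theta=M_P$, feasible points suffice. ♠

**Remark 14.** Exactly $N$ finite dual values occur. For a sequence of weights $\omega_k$, strong duality in the sense of [5], namely $M(\omega_k)\to M_P$, holds if and only if $\liminf_r\omega_k(r)/r^{\tau_N}>0$ for all large $k$. In particular, it always holds for $\omega_k(r)=r^k$.

The lower estimate above uses only $u=0$, and the upper estimate uses only points with $h\to0$. Hence the truncated Lagrangians of [5, Definition 27], with $\sigma=\|\cdot\|$ and continuous coupling terms $F_k$, all have dual value $M_1$.

### 3.2 The number of dual values

**Theorem 15.** *Let $K$ be a hyperbolicity cone of degree $d$, let $M_P$ be finite, and let $\nu:=\dim\ker A\ge1$. The number $N$ of finite values taken by $M(\omega)$, over all weights $\omega$, satisfies*
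$$N\le\min\{\nu,\ 1+d(d+1)/2\}.$$

**Proof:** Assume $N\ge2$, and fix $\bar x\in K$ with $h(\bar x)=0$. For $2\le j\le N$ choose $V_{j-1}<z_j'<z_j<V_j$, and let $\hat S_j:=S_{z_j'}$ be as in (7). A selection of minimizers in (6) gives curves
$$\hat Y_j(t)=f-A^Tu_j(t)+r_j(t)\in K^*$$
with $\|r_j(t)\|\le t$, $\|u_j(t)\|=O(t^{-\tau_j})$ and $\langle b,u_j(t)\rangle\ge z_j$. Pairing with $\bar x$ shows that $\langle b,u_j(t)\rangle$ is also bounded above. Hence $\langle b,u_j^{[0]}\rangle\ge z_j$, and

$$\lim_{s\downarrow0}\langle\hat Y_j^{[0]},\hat S_j(s)\rangle=z_j'-\langle b,u_j^{[0]}\rangle<0.$$

The curve $\hat S_N$ is unbounded, since otherwise its limit would be feasible with value below $M_P$. Its limiting direction $\bar r\ne0$ satisfies $\bar r\in K$, $A\bar r=0$ and $\langle f,\bar r\rangle=0$. Put $\hat S_{N+1}(s):=\bar x+\bar r/s$. For $i>j$,

$$\langle\hat Y_j(t),\hat S_i(s)\rangle=\langle f,\hat S_i\rangle-\langle b,u_j\rangle-\langle u_j,h(\hat S_i)\rangle+\langle r_j,\hat S_i\rangle=O\big(1+t^{-\tau_j}s^{\tau_i}+t/s\big),$$

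where the middle term of the estimate is absent for $i=N+1$. This is bounded for $s=\kappa t^\rho$ whenever $\max_l\tau_l/\tau_{l+1}<\rho<1$.

Theorem 11 therefore applies to the lists $\hat S_{N+1},\hat S_N,\dots,\hat S_2$ and $\hat Y_N,\dots,\hat Y_2$. Part (i) gives the bound in $d$.

Since $h(\hat S_i(s))\to0$, all principal coefficients lie in $W:=\mathbb R\bar x+\ker A$. Take $W_1:=\operatorname{span}\{\bar x,\bar r\}$. Then $\dim W-\dim W_1\le\nu-1$, and part (ii) gives $N\le\nu$. ♠

**Example 16 (the bound in $d$ is asymptotically sharp).** Let $k\ge2$. The variable $x$ consists of a Hermitian matrix $X$ of order $k$ and a real vector $(\zeta_0,\zeta)$, where $\zeta=(\zeta_{il})_{1\le i<l\le k}$. The cone $K$ is given by $X$ positive semidefinite and $\|\zeta\|\le\zeta_0$. It has degree $d=k+2$. Minimize $-\sum\zeta_{il}$ subject to

$$\zeta_0=1,\qquad\zeta_{il}=\operatorname{Im}X_{il},\qquad X_{kk}=0,\qquad X_{ii}=\operatorname{Re}X_{i-1,k}\quad(2\le i<k).$$

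Every feasible $X$ is diagonal, so $M_P=0$. Put $\alpha_i:=2^{1-i}$ for $i<k$ and $\alpha_k:=0$. For $i<l$ put
$$\alpha_{il}:=\frac{\alpha_i+\alpha_l}2,\qquad\tau_{il}:=\frac{\alpha_{il}}{1-\alpha_{il}}.$$
The $\tau_{il}$ are positive, and binary expansion shows that they are distinct. Let $J(\theta)$ count those that exceed $\theta$. We claim that $M_\theta=-\sqrt{J(\theta)}$.

Let $x\in K$, $R:=1+\|x\|$ and $\eta:=\|h(x)\|\le1$. The $2\times2$ minors give $X_{ii}\le\sqrt{\eta X_{i-1,i-1}}+\eta$ for $2\le i<k$. By induction, $X_{ii}=O(R^{\alpha_i}\eta^{1-\alpha_i})$. Hence
$$|X_{il}|=O\big((R^{\tau_{il}}\eta)^{1-\alpha_{il}}\big).$$
Along any sequence in (8), $\zeta_{il}\to0$ whenever $\tau_{il}\le\theta$. The Cauchy–Schwarz inequality gives $M_\theta\ge-\sqrt{J(\theta)}$.

Conversely, assume $J(\theta)>0$, and choose $\theta'>\theta$ below every $\tau_{il}$ that exceeds $\theta$. Let $R\to\infty$ and $\eta=R^{-\theta'}$. Set $X_{11}=R$, $X_{kk}=\eta$, and
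$$X_{ii}=\operatorname{Re}X_{i-1,k}=\frac1{2k}\sqrt{\eta X_{i-1,i-1}}\qquad(2\le i<k).$$
Set $\zeta_0=1$, and $\zeta_{il}=\operatorname{Im}X_{il}=J(\theta)^{-1/2}$ when $\tau_{il}>\theta$. Set all remaining coordinates to zero. After scaling $X$ to unit diagonal, its off-diagonal entries have modulus at most $1/(2k)+o(1)$. Thus $X$ is positive semidefinite. The norm of $x$ is $O(R)$ and the residual is $\eta$, so (8) proves the claim.

This problem has $1+\binom{d-2}2$ finite dual values. Also $M_1=-\sqrt{k-2}$. By Remark 14, for $k\ge3$ it shows that the hypothesis $H_2$ cannot be deleted from [5, Corollary 30].

**Example 17 (the bound in $\nu$ is attained).** Let $\nu\ge3$. Let $\{h=0\}$ be the $\nu$-dimensional affine space of tuples

$$\begin{pmatrix}y_1&z\\z&y_2\end{pmatrix},\qquad\nu-1-z,\qquad\begin{pmatrix}y_{i-1}&y_i\\y_i&0\end{pmatrix},\quad i-1+y_i-z\quad(2\le i<\nu).$$

Let $K$ be the corresponding product of semidefinite cones and half-lines. Minimize $-z$, read from the first block.

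Take $x\in K$, with $R$ and $\eta$ as before. At the nearest point of the affine space, every block has least eigenvalue at least $-C\eta$. The minors give
$$|y_i|=O\big(R^{2^{1-i}}\eta^{1-2^{1-i}}\big),\qquad|z|=O\big(R^{3/4}\eta^{1/4}\big).$$
Put $\theta_1:=3$ and $\theta_i:=1/(2^{i-1}-1)$ for $2\le i<\nu$, and let $J(\theta)$ count the $\theta_i$ that exceed $\theta$. Along sequences in (8), $z\to0$ if $\theta\ge\theta_1$, and $y_i\to0$ if $i\ge2$ and $\theta\ge\theta_i$. Together with the scalar blocks, this gives $M_\theta\ge-J(\theta)$.

For the reverse inequality, take $\eta=R^{-\theta'}$ with $\theta'$ slightly above $\theta$. Replace the zero corners by $\eta$, and set $y_i=R^{2^{1-i}}\eta^{1-2^{1-i}}$ and $z=J(\theta)$. This point lies in $K$ for large $R$. Thus $M_\theta=-J(\theta)$, and all $\nu$ values $0,-1,\dots,1-\nu$ occur.

### 3.3 When the cone is not hyperbolic

**Remark 18.** Let $K\subset\mathbb R^4$ be the cone generated by $\{1\}\times B_N$, with coordinates $(\xi_0,\dots,\xi_3)$. It is given by $0\le\xi_1,\xi_2\le\xi_0$ and
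$$0\le\xi_3\le j\xi_2+\xi_1^{j/N}\xi_0^{1-j/N},\qquad j=1,\dots,N.$$
Minimize $-\xi_3$ subject to $\xi_1=0$ and $\xi_2=1$. Formula (8) gives
$$M_\theta=-\min\{j\ge1:\theta\ge N/j-1\}.$$
Thus $N$ values occur although $\nu=2$.

This suggests that a hyperbolic model of $B_N$ needs extra variables for these values. We prove that it does, even when a small relative error is allowed.

**Definition 19.** A *hyperbolic lift* of $B\subset\mathbb R^3$ is a representation $B=\pi(K\cap\mathcal L)$, where $K$ is a hyperbolicity cone, $\mathcal L$ is an affine subspace and $\pi$ is an affine map. Its *dimension* is $\dim\mathcal L$, and its *degree* is that of $K$. It is a *semidefinite lift* if $K$ is a cone of positive semidefinite matrices, in which case the degree is their order.

For $\varepsilon\ge0$, let $B_N^\varepsilon$ be obtained from $B_N$ by multiplying the third coordinate by $1+\varepsilon$.

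**Theorem 20.** *Let $2\le J\le N$ be integers, let $\varepsilon\ge0$ satisfy $\varepsilon(J-1)<1$, and let $B_N\subset B\subset B_N^\varepsilon$. Every hyperbolic lift of $B$ has dimension at least $J+2$, and its degree $d$ satisfies $d(d+1)/2\ge J-1$.*

**Proof:** The set $B$ is bounded and is not a point, so $K\cap\mathcal L$ is not a cone and $0\notin\mathcal L$. Let $E$ be the linear span of $K\cap\mathcal L$. There are linear functionals $\xi_0,\dots,\xi_3$ on $E$ such that $E\cap\mathcal L=\{\xi_0=1\}$ and $\pi=\xi:=(\xi_1,\xi_2,\xi_3)$ on this set.

If $v\in K\cap E$ and $\xi_0(v)=0$, then $v$ is a recession direction of $K\cap\mathcal L$. Boundedness of $B$ gives $\xi(v)=0$. If some $v\in K\cap E$ had $\xi_0(v)=-1$, we could apply this to $v+v'$ for every $v'\in K\cap\mathcal L$, and $B$ would be a point. Hence $\xi_0\ge0$ on $K\cap E$, and every affine inequality valid on $B$ homogenizes to one valid on $K\cap E$.

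For $y\ge0$, $t>0$ and $j<N$ we have $y^{j/N}\le t^j+t^{j-N}y$, as one sees by separating the cases $y\le t^N$ and $y\ge t^N$. For $1\le j<J$, the functional

$$(1+\varepsilon)\big(j\xi_2+t^j\xi_0+t^{j-N}\xi_1\big)-\xi_3$$

is therefore nonnegative on $K\cap E$. By Lemma 2(ii) and semialgebraic selection, it is the restriction to $E$ of a curve $Y_j(t)$ in $K^*$. The restriction of $Y_j^{[0]}$ to $E$ is $(1+\varepsilon)j\xi_2-\xi_3$.

Choose $v_1,v_2,v_3\in K\cap\mathcal L$ above the points $(0,0,0)$, $(0,1,0)$ and $(0,1,1)$ of $B_N$. They are linearly independent. Let $S_1$ be the constant curve $v_1+v_2+v_3$.

For $2\le i\le J$ and $0<s<1$, the point $(s^N,\ s^{i-1}/N,\ is^{i-1}/N)$ lies in $B_N$, because $(i-j)s^{i-1}/N\le s^j$ for $j<i$. Select a preimage in $K\cap\mathcal L$ semialgebraically and multiply it by $Ns^{1-i}$. This gives a curve $S_i$ in $K\cap E$ on which

$$(\xi_0,\xi_1,\xi_2,\xi_3)=(Ns^{1-i},\ Ns^{N+1-i},\ 1,\ i).$$

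The pairing $\langle Y_j(t),S_1\rangle$ is bounded. For $2\le i\le j$,
$$\langle Y_j(t),S_i(\kappa t^\rho)\rangle=O\big(1+t^{j-\rho(i-1)}+t^{j-N+\rho(N+1-i)}\big).$$
At $\rho=1$ both exponents equal $j-i+1\ge1$. So hypothesis (a) of Theorem 11 holds on an interval about $1$. Hypothesis (b) holds because
$$\langle Y_j^{[0]},S_{j+1}(s)\rangle=(1+\varepsilon)j-(j+1)=\varepsilon j-1<0.$$
Part (i) of that theorem gives the bound on the degree.

Since $\xi_1(S_i(s))\to0$, all principal coefficients lie in $W:=E\cap\ker\xi_1$. This is a proper subspace of $E$, so $\dim W\le\dim\mathcal L$. Part (ii), with $W_1:=\operatorname{span}\{v_1,v_2,v_3\}$, gives $J-1\le\dim\mathcal L-3$. ♠

**Corollary 21.** *Let $N\ge2$. The least dimension of a hyperbolic lift of $B_N$ is $N+2$, and a semidefinite lift attains it. Every hyperbolic lift of $B_N$ has degree at least $\sqrt{2N}-1$.*

**Proof:** The lower bounds follow from Theorem 20 with $\varepsilon=0$ and $J=N$.

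For the construction, put $y_0:=1$ and $y_N:=\xi_1$. Introduce variables $y_1,\dots,y_{N-1}$ and require the matrices
$$\begin{pmatrix}y_{j-1}&y_j\\y_j&y_{j+1}\end{pmatrix},\qquad1\le j<N,$$
to be positive semidefinite. Then either $y_1=\dots=y_{N-1}=0$, or the whole sequence is positive and log-convex. In both cases $y_j\le\xi_1^{j/N}$, and equality for all $j$ is feasible. Adding the linear inequalities $0\le\xi_3\le j\xi_2+y_j$ for $1\le j\le N$ and $\xi_1,\xi_2\in[0,1]$ gives a semidefinite lift of dimension $N+2$. ♠

## 4 Conclusions

For a hyperbolic program with finite optimal value, updating the weight in the Lagrangian (1) can always close the duality gap. The number of dual values available on the way is limited both by the degrees of freedom and, independently of dimension, by the degree of the cone. The same limitation determines exactly how many variables a hyperbolic or semidefinite model of $B_N$ requires.

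Two quantitative questions remain open. For $d\ge4$, the largest number of finite dual values in degree $d$ lies between $1+\binom{d-2}2$ and $1+\binom{d+1}2$, and we have not determined it exactly. For the least degree of a lift of $B_N$, we have the lower bound $\sqrt{2N}-1$ and only a linear upper bound.
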